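# Three Task Families, but Not Four: A Computational Threshold for Meta-Learned Family Weights under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—CMW-Net groups the training classes into $K$ task families and adjusts their weights by a one-step meta-gradient. Its experiments use $K=3$. We determine for which $K$ an approximate rest point of this scheme can be computed efficiently. We learn one weight per family, and assume that the losses are smooth and that every weighted training loss satisfies the Polyak–Łojasiewicz (PL) inequality with condition number $\kappa$. For $K\le3$, a new algorithm finds an $\varepsilon$-approximate rest point with $O(\kappa^3/\varepsilon^2)$ gradient queries, or $\tilde O(\kappa^6/\varepsilon^4)$ stochastic gradients, whatever the model dimension $d$. For $K\ge4$, with $\kappa=O(d^5)$ and $\varepsilon$ inverse polynomial in $d$, every randomized algorithm needs $2^{\Omega(d)}$ queries, and the problem is PPAD-hard. This is so although gradient descent solves each weighted training problem globally at a linear rate. Three is therefore the largest tractable number of families in this setting. The threshold disappears for convex losses.

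## 1 Introduction

Sample re-weighting is a standard remedy for class imbalance and label noise. Meta-learning methods choose the weights automatically [2], [3]. They take one trial step on the weighted training loss, evaluate the result on a small meta-data set, and move the weights so as to lower this look-ahead loss. CMW-Net, proposed by Shu, Yuan, Meng and Xu [1], makes the scheme class-aware. It clusters the classes by size into $K$ task families and treats each family separately, with $K=3$ chosen empirically.

The scheme comes to rest when the classifier is stationary for the current weights and the look-ahead asks for no further change. We call such a pair a *weighting equilibrium*. This paper asks when one can be found efficiently, and how the answer depends on $K$.

### 1.1 Deficiencies of the Existing Convergence Guarantee

Theorems 1 and 2 of [1] give rates for the training gradient and the meta-gradient, for any $K$. However, the meta-gradient contains the classifier's step size as a factor [1, Eq. (10)], and this step size is $O(T^{-1/2})$ in a run of length $T$. Under the boundedness assumptions made there, the meta-gradient bound holds for every sequence of weights, learned or not. It therefore does not show that an equilibrium is approached.

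We study the condition with this factor removed. To separate the difficulty of weighting from that of training, we assume the PL inequality [4]. It allows nonconvex losses with manifolds of minimizers, and is a common model for over-parameterized networks [5].

### 1.2 Limitations of Grid Search and a Topological Insight

With only two or three free weights, grid search looks sufficient, and for convex losses it is. Under PL, however, the trained model can be exponentially sensitive to the weights. Already for $K=3$, every continuous choice of minimizer can have an exponentially large Lipschitz constant (Remark 1).

Along a *line* of weights, warm-started training still follows a short path. A triangle can be cut by lines, and this leads to a fast search for $K=3$. A tetrahedron must be cut by surfaces. We show that the models over such a surface can be forced to cover an exponentially large grid, in which a hard search problem can be hidden.

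### 1.3 Fork-and-Prune and Our Contributions

With one learned weight per family, and under the smoothness and PL conditions of Sec. 3.1, we prove the following.

1) For $K\le3$, the Fork-and-Prune algorithm finds an $\varepsilon$-equilibrium with $O(\kappa^3/\varepsilon^2)$ queries in any dimension (Theorem 1). It also works with stochastic gradients (Corollary 1).

2) For $K\ge4$, polynomial $\kappa$ and inverse polynomial $\varepsilon$, the problem needs $2^{\Omega(d)}$ queries and is PPAD-hard (Theorem 2).

3) The lower bound extends to CMW-Net with four learned weighting curves, with the meta-gradient measured relative to the step size and the sigmoid slope (Corollary 2). Both sides of the threshold also hold for rules that balance validation losses across families (Corollary 3).

Sec. 2 reviews related work. Secs. 3 and 4 treat three and four families, Sec. 5 gives the extensions, and Sec. 6 concludes. All proofs are in the appendices.

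## 2 Related Work

**Meta-Learning Methods for Sample Weighting.** One-step look-ahead is used in L2RW [3], MW-Net [2] and CMW-Net [1]. Arbel and Mairal [6] interpret the limits of warm-started unrolled methods as approximate equilibria of a game. Das et al. [7] show that one-step updates can reach the wrong weights on a quadratic problem. Our question is how hard the equilibria are to find, by any algorithm.

**Bilevel Optimization under the PL Condition.** Chen, Xu and Zhang [8] find a point with small *exact* hypergradient in $\tilde O(\varepsilon^{-2})$ queries, for any number of hyperparameters. They assume Lipschitz Hessians and a PL inequality for the training loss plus small multiples of the meta loss. Their lower bound concerns zero-respecting algorithms and has no uniform PL constant. The one-step meta-gradient is in general not the gradient of a function of the weights, so their descent argument does not apply to it.

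**Complexity of Equilibria.** Brouwer fixed points need exponentially many queries in high dimension [12]. Min-max stationarity is PPAD-hard [9] and needs exponentially many queries [10] when both players are high-dimensional. The lower bound of [11] for scalar players is polynomial in $1/\varepsilon$. In our hard instances the weights have three degrees of freedom, the accuracy is inverse polynomial, and the model's own problem is globally easy.

**Borrowed Techniques.** We reduce from the planar Sperner problem [13], [14], and bisection guided by parity is standard for it. Repeatedly bisecting between two diverging trajectories is known as edge tracking [15]. A chain of doubling maps creates a long valley in Nesterov's Chebyshev–Rosenbrock function [16]. Our chain adds a free rotation at each stage and never expands radii, which gives a global PL inequality with a polynomial constant.

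## 3 Class-Aware Weighting with Three Task Families

### 3.1 Family Re-weighting Methodology

Let $L_1,\dots,L_K:\mathbb R^d\to\mathbb R$ be the training losses of the families, and let $L_0$ be the meta loss. A fixed loss-to-weight curve can be absorbed into $L_k$ by applying its antiderivative to each sample loss. For $\theta$ in the probability simplex $\Delta_K$, with vertices $e_1,\dots,e_K$, put

$$f_\theta=\sum_{k=1}^K\theta_kL_k,\qquad f_\theta^*=\min_w f_\theta(w).$$

An instance is **$\kappa$-regular**, where $\kappa\ge1$, if the following hold.

- **(A1)** The gradients of $L_0,\dots,L_K$ are 1-Lipschitz. The functions $L_0$ and $L_j-L_k$, for $j,k\ge1$, are 1-Lipschitz.
- **(A2)** Every $f_\theta$ attains its minimum, and $\|\nabla f_\theta(w)\|^2\ge\frac2\kappa\,(f_\theta(w)-f^*_\theta)$ for all $w$.
- **(A3)** $f_\theta(0)-f_\theta^*\le1$ for every $\theta$.

### 3.2 Weighting Equilibria

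With one normalized weight per family, the full-batch look-ahead iteration is

$$\theta^+=\Pi_{\Delta_K}\!\big[\theta-\beta\,\nabla_\theta L_0\big(w-\alpha\nabla f_\theta(w)\big)\big],\qquad w^+=w-\alpha\nabla f_{\theta^+}(w). \tag{1}$$

Define the *look-ahead scores* and their gap by

$$s_k(w)=\langle\nabla L_0(w),\nabla L_k(w)-\nabla L_1(w)\rangle,\qquad \operatorname{gap}(w,\theta)=\max_ks_k(w)-\sum_k\theta_ks_k(w). \tag{2}$$

**Definition 1.** A pair $(w,\theta)$ is an **$\varepsilon$-equilibrium** if $\|\nabla f_\theta(w)\|\le\varepsilon$ and $\operatorname{gap}(w,\theta)\le\varepsilon$.

The fixed points of (1) are exactly the $0$-equilibria. Indeed, $w$ is fixed only if $\nabla f_\theta(w)=0$, and $\theta$ is then fixed exactly when it is supported on the families of highest score.

By (A1), the scores (2) are 3-Lipschitz and take values in $[-1,1]$. We call any scores with these two properties *admissible*, and use Definition 1 for them too. A *query* returns the gradients and scores at one point. The following proposition gives a baseline.

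**Proposition 1.** *For a $\kappa$-regular instance, admissible scores and $\varepsilon\in(0,1]$, an $\varepsilon$-equilibrium exists and can be found with $(2/\varepsilon)^{O(\kappa K)}$ exact queries. If the training losses are also convex, $(2\kappa/\varepsilon)^{O(K)}$ queries suffice.*

### 3.3 Learning Algorithm of Fork-and-Prune

Let $K=3$. Smaller $K$ is handled by duplicating a family. Put

$$\eta=\frac{\varepsilon}{15},\qquad J=\Big\lceil \frac{20\kappa^{3/2}}{\eta}\Big\rceil,\qquad \zeta=\frac1J,\qquad \theta(\lambda,j)=\Big(1-\frac jJ\Big)e_1+\frac jJ\big((1-\lambda)e_2+\lambda e_3\big).$$

**Forming training runs.** A *state* is a triple $(w,\lambda,j)$ with $\lambda\in[0,1]$ and *level* $j\in\{0,\dots,J\}$. A *step* takes it to $(w-\hat g,\lambda,j+1)$, where $\hat g$ estimates $\nabla f_{\theta(\lambda,j)}(w)$. A *run* starts from a state, its *head*, and takes steps until level $J$. It is ordinary training under a slowly changing weight schedule.

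**Colouring the states.** When a state is created, it receives a colour. This is the family with the lowest estimated score among those of positive weight, with ties broken arbitrarily.

**Comparing two runs.** Join the heads of two runs by an edge, so that they form one path. The pair is *odd* if this path has an odd number of edges whose ends are coloured 1 and 2.

> **Algorithm 1: The Fork-and-Prune Algorithm**
>
> **Input:** gradient and score estimates, $\kappa$, $\varepsilon$. **Output:** a model and family weights.
>
> 1. From $0$, take $\lceil2\kappa\ln(2/\eta)\rceil$ gradient steps on $L_1$ with step size 1, obtaining $w_0$.
> 2. Generate runs from $(w_0,0,0)$ and $(w_0,1,0)$.
> 3. Repeat the following, where $(w,\lambda,j)$ and $(w',\lambda',j)$ are the current heads.
>    - **Fork.** If $\|w-w'\|>\zeta$ or $|\lambda-\lambda'|>\zeta$, generate a run from the midpoint of the heads. If the three heads show all three colours, return $(w,\theta(\lambda,j))$. Otherwise keep the new run and the old run that forms an odd pair with it.
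>    - **Advance.** If neither inequality holds, inspect the two heads and their two successors. If these show all three colours, return $(w,\theta(\lambda,j))$. Otherwise delete both heads, so that their successors become the heads.

### 3.4 Convergence of the Fork-and-Prune Algorithm

**Theorem 1.** *Let $K\le3$, let the instance be $\kappa$-regular with admissible scores, and let $\varepsilon\in(0,1]$. Suppose gradient estimates have error at most $\zeta$ and score estimates have error at most $\eta$. Then Algorithm 1 returns an $\varepsilon$-equilibrium after $O(\kappa^3/\varepsilon^2)$ queries. Its output also satisfies $f_\theta(w)-f_\theta^*\le\varepsilon^2$.*

The errors may be adversarial, and each query is accompanied by $O(d)$ arithmetic operations.

**Corollary 1.** *Let $K\le3$, let the instance be $\kappa$-regular, and use the look-ahead scores. Suppose each $\nabla L_k$, including $\nabla L_0$, is available through independent unbiased estimates with mean squared error at most 1. Then an $\varepsilon$-equilibrium can be found with probability $1-\delta$ from $O\big(\kappa^6\varepsilon^{-4}\log\frac{2\kappa}{\varepsilon\delta}\big)$ stochastic gradients.*

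For fixed $\kappa$ and up to a logarithm, this is the rate $T^{-1/2}$ for squared residuals that is stated in [1], now without the step size as a factor.

## 4 Class-Aware Weighting with Four Task Families

### 4.1 Hardness of Finding an Equilibrium

**Theorem 2.** *There is a constant $c$ with the following property. For every $K\ge4$ and $d=6n+6$ with $n\ge3$, there are explicit training losses on $\mathbb R^d$ and a set of meta losses, all giving $\kappa$-regular instances with $\kappa=O(d^5)$. For the look-ahead scores and $\varepsilon=d^{-c}$:*

*(a) Every randomized algorithm that finds an $\varepsilon$-equilibrium of each instance with probability at least $2/3$ needs $2^{\Omega(d)}$ queries, even with exact values and gradients.*

*(b) Finding an $\varepsilon$-equilibrium is PPAD-hard when the losses and their gradients are given by polynomial-time evaluation procedures.*

In terms of $\kappa$, the lower bound is $2^{\Omega(\kappa^{1/5})}$. Together with Proposition 1, this shows that for fixed $K\ge4$ and this accuracy, the worst-case query complexity is $2^{\kappa^{\Theta(1)}}$.

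### 4.2 Analysis of the Underlying Mechanism

The basic component is a chain of points $p_0,\dots,p_n\in\mathbb C$. At zero training loss, their arguments satisfy

$$\arg p_j=2\arg p_{j-1}+a_j,$$

where the $a_j$ are free model parameters. Changing $a_j$ absorbs an angular error at stage $j$, which keeps training well conditioned. But no continuous choice of the $a_j$ can change a winding number. When $p_0$ circles once, $p_n$ circles $2^n$ times.

The weight simplex for $K=4$ contains a torus, and we attach one chain to each of its two angles. The model then resolves a grid of exponential size on the torus, at constant spacing in parameter space. A meta loss with polynomially bounded derivatives can read a Sperner colouring from this grid.

## 5 Extensional Applications

### 5.1 CMW-Net with Learned Weighting Curves

Consider the network of [1] with parameters $\Theta$ and four sigmoid outputs, each with a trainable bias. Let family $k$ consist of $k$ copies of one sample with loss $L_k$, and let $V_k$ be the network's output on that sample. With weights normalized as in the appendix of [1], the family weights are $\theta_k=kV_k/\sum_jjV_j$. Write $\hat w=w-\alpha\nabla f_\theta(w)$, where $0<\alpha\le1$.

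**Corollary 2.** *On the instances of Theorem 2, both lower bounds apply to finding $(w,\Theta)$ with*

$$\|\nabla f_\theta(w)\|\le\frac\varepsilon2,\qquad \|\nabla_\Theta L_0(\hat w)\|\le\frac{\alpha\varepsilon}{20}\min_kV_k(1-V_k).$$

The last factor prevents an algorithm from making the meta-gradient small merely by saturating the sigmoids.

### 5.2 Balancing Validation Losses

Another natural rule moves weight toward the families that currently validate worst. Here $s_k$ is the validation loss of family $k$. At an exact equilibrium, all families with positive weight have the same validation loss, and no family has a larger one.

**Corollary 3.** *Theorems 1 and 2 both hold when the scores are instead 3-Lipschitz validation losses with values in $[0,1]$.*

## 6 Conclusion and Discussion

For smooth PL training losses with one learned weight per family, equilibria can be found in polynomial time for three families and need exponentially many queries for four. In particular, no method can reach them with cost polynomial in $d$, $\kappa$ and $1/\varepsilon$ for general $K$ under these assumptions.

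Theorem 1 concerns a new algorithm with two free weights. It does not show that iteration (1) converges, and it does not cover all the parameters of a weighting network. Theorem 2 is a worst-case result on constructed losses. It concerns the rest points of look-ahead, and not the bilevel optimum: in the hard instances the meta loss is constant on the training minimizers.

It remains open to find the exact power of $\kappa$ in the exponent, and to decide whether standard architectures show the same threshold.

## Appendix A: Technical Details in Section 3

### A.1 Tracking the Training Minimizers

Put $E(w,\theta)=\sqrt{2(f_\theta(w)-f_\theta^*)}$. We use the known fact that the PL inequality implies quadratic growth [4, Theorem 2 and its proof]. In our notation,

$$\operatorname{dist}(w,\arg\min f_\theta)\le\sqrt\kappa\,E(w,\theta).$$

Also, $f_{\theta'}-f_\theta$ is a combination of differences $L_j-L_k$ with total coefficient $\frac12\|\theta'-\theta\|_1$. It is therefore $\frac12\|\theta'-\theta\|_1$-Lipschitz.

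**Lemma 1.** *For a $\kappa$-regular instance:*

*(i) $\|\nabla f_\theta(w)\|\le E(w,\theta)$, and $E$ is 1-Lipschitz in $w$.*

*(ii) $E(w-\nabla f_\theta(w),\theta)\le(1-\frac1{2\kappa})E(w,\theta)$.*

*(iii) $E(w,\theta')\le E(w,\theta)+\sqrt\kappa\,\|\theta'-\theta\|_1$.*

*Proof.* Smoothness gives $f_\theta(w-\nabla f_\theta(w))\le f_\theta(w)-\frac12\|\nabla f_\theta(w)\|^2$. This proves the gradient bound and, with (A2), proves (ii). Smoothness and the gradient bound give $E(w+z,\theta)^2\le(E(w,\theta)+\|z\|)^2$, which completes (i).

For (iii), write $E=E(w,\theta)$, $E'=E(w,\theta')$ and $h=f_{\theta'}-f_\theta$. Let $w'$ be a minimizer of $f_{\theta'}$ nearest to $w$. Then

$$\tfrac12E'^2=f_\theta(w)-f_\theta(w')+h(w)-h(w')\le\tfrac12E^2+\tfrac12\|\theta'-\theta\|_1\sqrt\kappa\,E'.$$

If $E'>E$, use $E'(E'-E)\le E'^2-E^2$ and divide by $E'$. ∎

**Proof of Proposition 1.** Let $W(\theta)$ be the result of $T=\lceil2\kappa\ln(2/\varepsilon)\rceil$ gradient steps on $f_\theta$ from $0$, with step size 1. By (A3) and Lemma 1, $\|\nabla f_\theta(W(\theta))\|\le\varepsilon$.

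A step is 2-Lipschitz in $w$, and it is 1-Lipschitz when $f_\theta$ is convex. Hence $W$ is $H$-Lipschitz for the $\ell_1$ norm, with $H=2^T$ in general and $H=T$ in the convex case.

Map $\theta$ to the set of weights supported on $\arg\max_ks_k(W(\theta))$. Kakutani's theorem gives a fixed point, at which the gap is zero. The function $\theta\mapsto\operatorname{gap}(W(\theta),\theta)$ is $(6H+1)$-Lipschitz. It therefore suffices to search a grid of $O(H/\varepsilon)^K$ weights, with $T+1$ queries for each. ∎

### A.2 Convergence Proof of Fork-and-Prune

**Proof of Theorem 1.** Call an edge *marked* if its ends are coloured 1 and 2. A cycle that misses one of the three colours has an even number of marked edges.

*The current pair is always odd.* The initial run with $\lambda=0$ uses only colours 1 and 2. It starts with 1 and ends with 2, so it has an odd number of marked edges. The run with $\lambda=1$ never uses colour 2, and both heads have colour 1. Hence the initial pair is odd.

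At a fork, the parities of the three pairs of runs add up, modulo 2, to the number of marked edges in the triangle of heads. If the algorithm does not return, this number is even, so exactly one of the two new pairs is odd.

At an advance, the parity changes by the number of marked edges in the quadrilateral of heads and successors. This number is again even unless the algorithm returns.

*Termination and cost.* At level $J$, each run is a single state of colour 2 or 3, so no pair is odd. The algorithm therefore never reaches that level.

At level 0 there are at most $\lceil\log_2J\rceil$ forks, and afterwards $|\lambda-\lambda'|\le\zeta$ always holds. Just before an advance, the models are within $\zeta$ and the weights are within $2\zeta$ in $\ell_1$. The true gradients then differ by at most $2\zeta$, and their estimates by at most $4\zeta$. The new models are thus within $5\zeta$, so three forks suffice at the next level.

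The algorithm therefore terminates after $O(J)$ runs of at most $J$ steps each. Including line 1, it makes $O(J^2)$ queries.

*Every head has $E\le\eta$.* By Lemma 1, line 1 gives

$$E(w_0,e_1)\le\eta/\sqrt2+2\kappa\zeta\le\eta.$$

All heads at level 0 have this model and these weights. Suppose the claim holds at level $j$. A step multiplies $E$ by at most $1-\frac1{2\kappa}$ and then adds at most $\zeta+2\sqrt\kappa\,\zeta$.

Every head at level $j+1$ lies on the segment between the two successors. It is therefore within $5\zeta$ in model and $2\zeta$ in weights of either one. At such a head,

$$E\le\Big(1-\frac1{2\kappa}\Big)\eta+6\zeta+4\sqrt\kappa\,\zeta\le\eta,$$

because $10\sqrt\kappa\,\zeta\le\eta/(2\kappa)$.

*The output is an equilibrium.* Let $(w,\theta)$ be the output. The bound $E\le\eta$ gives the claims on its training gradient and training loss.

Each state in the final test is within $\eta+6\zeta\le2\eta$ of $w$, and within $4\zeta\le\eta$ of $\theta$ in $\ell_1$. For each $k$, one of these states, say $(\tilde w,\tilde\theta)$, has colour $k$. The colouring rule gives $s_k(\tilde w)\le\sum_l\tilde\theta_ls_l(\tilde w)+2\eta$. Admissibility now yields

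$$s_k(w)\le\sum_l\tilde\theta_ls_l(\tilde w)+8\eta\le\sum_l\tilde\theta_ls_l(w)+14\eta\le\sum_l\theta_ls_l(w)+15\eta.$$

Hence $\operatorname{gap}(w,\theta)\le\varepsilon$. ∎

**Proof of Corollary 1.** For a random vector with total variance at most 1, the geometric median of mini-batch means has error at most $\zeta$ with probability $1-\delta'$. It uses $O(\zeta^{-2}\log(1/\delta'))$ samples in any dimension [17]. Apply this with fresh samples to all four gradients at every query, and take a union bound over the $O(J^2)$ queries. By (A1), the resulting score errors are at most $3\zeta+2\zeta^2\le\eta$, so Theorem 1 applies. ∎

## Appendix B: Technical Details in Section 4

Let $N=2^n$ with $n\ge3$. Constants in $O(\cdot)$ are universal. Fix a $C^3$ piecewise polynomial $\xi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$.

### B.1 The Planar Search Problem

Take unit vectors $b_1,b_2,b_3\in\mathbb R^2$ at mutual angles of $120^\circ$. Divide their triangle into $N^2$ equilateral cells of side $\ell=\sqrt3/N$. A lattice point $z$ has integer barycentric coordinates $z_1,z_2,z_3$ with sum $N$. A *Sperner colouring* gives each lattice point of the triangle a colour $c(z)$ with $z_{c(z)}>0$.

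**Fact 1.** *Finding a cell with all three colours needs $N^{\Omega(1)}$ colour queries for a bounded-error randomized algorithm [14]. It is PPAD-complete when the colouring is given by a circuit [13].*

**Lemma 2.** *Each Sperner colouring determines a $C^3$ map $D:\mathbb R^2\to\mathbb R^2$ with the following properties.*

*(i) $D(x)=0$ for $\|x\|\ge3$, and $\|D\|\le4$. Its derivatives of order $j\le2$ are $O(N^j)$.*

*(ii) $D$ and its derivatives can be evaluated with three colour queries.*

*(iii) If $\|D(x)-x\|<1/4$, then $x$ lies in a three-coloured cell.*

*Proof.* Extend the lattice to the whole plane, and colour each new point by an index of its largest barycentric coordinate. A cell outside the triangle lies in some half-plane $z_l\le0$, so it misses colour $l$.

Let $\omega_z(x)=\xi(3\|x-z\|^2/\ell^2)$, and define

$$Q(x)=\frac{\sum_z\omega_z(x)\,b_{c(z)}}{\sum_z\omega_z(x)},\qquad D(x)=\xi(\|x\|^2/4)\,\big(x-Q(x)\big).$$

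Every point is within $\ell/\sqrt3$ of a lattice point, so the denominator is at least 1. Each $\omega_z$ is supported within distance $\ell\sqrt{2/3}<\ell\sqrt3/2$ of $z$. On any cell, therefore, only its three vertices contribute. This proves (i) and (ii).

If $\|x\|\le2$, then $x-D(x)=Q(x)$. On a cell that misses a colour, $Q(x)$ is a convex combination of at most two of the $b_l$, so its norm is at least $1/2$.

If $\|x\|\ge2$, each contributing vertex lies outside the triangle and has $\langle z,b_{c(z)}\rangle\ge\|z\|/2$. Hence $\langle x,Q(x)\rangle\ge\|x\|/2-3\ell/2\ge\|x\|/4$. Since $x-D(x)$ is a convex combination of $x$ and $Q(x)$, its norm is at least $1/4$. ∎

### B.2 A Well-Conditioned Doubling Chain

Let $q$ be the convolution of $\max\{0,\min\{s-1/n,\,13/2-s\}\}$ with a symmetric cubic B-spline density supported on $[-\frac1{2n},\frac1{2n}]$. For $s\ge0$, it has these properties:

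- $q(s)=0$ outside $[\frac1{2n},7]$, and $q(s)=s-\frac1n$ on $[\frac12,3]$;
- $0\le q(s)\le\min\{s,4\}$, $|q'|\le1$ and $|q''|=O(n)$.

Identify $\mathbb C$ with $\mathbb R^2$, and put $g(se^{i\phi})=q(s)e^{2i\phi}$. Then $|g|\le4$, its first derivative has norm at most 2, and its second derivatives are $O(n)$. Let $\chi(p)=\xi(|p|^2/R^2)$, where the constant $R\ge7$ is large enough that $\|\nabla\chi\|\le1/8$.

A *chain* has an input $p_0\in\mathbb C$ and variables $y=(p_j,a_j)_{j=1}^n\in(\mathbb C\times\mathbb R)^n$. Its residuals are

$$r_j=p_j-\chi(p_j)\,e^{ia_j}g(p_{j-1}),\qquad j=1,\dots,n.$$

**Lemma 3.** *The function $F_0(p_0,y)=\frac12\|r\|^2$ has Hessian of norm $O(n)$, and $\min_yF_0(p_0,y)=0$ for every $p_0$. At every point,*

$$\|\nabla_{p_0}F_0\|\le2\|r\|,\qquad\|\nabla_yF_0\|\ge\frac{\|r\|}{9n^2}.$$

*Proof.* Taking $a_j=0$ and $p_j=g(p_{j-1})$ gives $r=0$. Next, expand $\frac12|r_j|^2$. Apart from $\frac12|p_j|^2$, the variable $p_j$ appears only in fixed compactly supported factors, so this term has Hessian $O(n)$. Each variable appears in at most two residuals, which gives the Hessian bound. The bound on $\nabla_{p_0}F_0$ holds because $g$ is 2-Lipschitz.

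For the last inequality, fix $p_0$ and a target $z\in\mathbb C^n$. We construct a variation $\dot y$ with $\dot r=z$. Differentiation gives

$$\dot r_j=M_j\dot p_j-\chi(p_j)e^{ia_j}\beta_j,\qquad\beta_j=i\,g(p_{j-1})\,\dot a_j+\mathrm dg(p_{j-1})[\dot p_{j-1}],$$

where $M_j=I-e^{ia_j}g(p_{j-1})\nabla\chi(p_j)^\top$. We have $\|M_j^{-1}\|\le2$, and $M_j=I$ when $|p_j|\le7$.

Start from $\dot p_0=0$ and proceed in order of $j$. If $s=|p_{j-1}|$ lies in $[\frac1{2n},7]$, write $p_{j-1}=se^{i\phi}$ and $\dot p_{j-1}=e^{i\phi}(\mu_1+i\mu_2)$. Then

$$\beta_j=e^{2i\phi}\Big(q'(s)\,\mu_1+i\,q(s)\big(\dot a_j+2\mu_2/s\big)\Big).$$

Choose $\dot a_j=-2\mu_2/s$, which gives $|\beta_j|\le|\dot p_{j-1}|$ and $|\dot a_j|\le4n|\dot p_{j-1}|$. For all other $s$, choose $\dot a_j=0$, which gives $\beta_j=0$. In both cases set

$$\dot p_j=M_j^{-1}\big(z_j+\chi(p_j)e^{ia_j}\beta_j\big).$$

Either $M_j=I$ or $\beta_{j+1}=0$, so $|\beta_{j+1}|\le|z_j|+|\beta_j|$. It follows that $|\dot p_j|\le2\sqrt n\,\|z\|$ and $|\dot a_j|\le8n^{3/2}\|z\|$. Hence $\|\dot y\|\le9n^2\|z\|$.

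Taking $z=r$ gives $\|r\|^2=\langle\nabla_yF_0,\dot y\rangle\le9n^2\|r\|\,\|\nabla_yF_0\|$. ∎

### B.3 The Training Losses

For $|h|<1$, define toroidal coordinates on an open subset of $\mathbb R^3$ by

$$\mathcal T(\phi_1,\phi_2,h)=\Big(\big(2+(1+h)\cos\phi_2\big)\cos\phi_1,\ \big(2+(1+h)\cos\phi_2\big)\sin\phi_1,\ (1+h)\sin\phi_2\Big).$$

For $\nu=1,2$, let $P_\nu(t)=2\xi(4h)e^{i\phi_\nu}$ when $t=\mathcal T(\phi_1,\phi_2,h)$, and let $P_\nu(t)=0$ elsewhere. These are fixed, compactly supported $C^3$ functions.

The model is $w=(t,u,y)$, where $t,u\in\mathbb R^3$ and $y$ holds the variables of two chains. Thus $d=6n+6$. Chain $\nu$ has input $P_\nu(t)$, and its variables carry the superscript $\nu$. From now on, $r$ denotes the residuals of both chains together.

Let $v_1,\dots,v_4$ be the points $11(\pm1,\pm1,\pm1)$ with an even number of minus signs. Their tetrahedron contains the ball of radius 6 about the origin, and lies in the ball of radius $19.1$. Define

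$$L_k(w)=\tfrac12\|t-v_k\|^2+\|u-v_k\|^2+\tfrac12\|r\|^2.$$

With $m=\sum_k\theta_kv_k$, we have

$$f_\theta-f^*_\theta=\tfrac12\|t-m\|^2+\|u-m\|^2+\tfrac12\|r\|^2,\qquad\nabla L_k-\nabla f_\theta=\big(m-v_k,\ 2(m-v_k),\ 0\big). \tag{3}$$

**Lemma 4.** *For all $w$ and $\theta$,*

$$\|t-m\|+\|u-m\|+\|r\|\le O(n^2)\,\|\nabla f_\theta(w)\|. \tag{4}$$

*After division by a suitable constant multiple of $n$, the training losses meet the conditions in (A1)–(A3) with $\kappa=O(n^5)$.*

*Proof.* Lemma 3 gives $\|r\|\le9n^2\|\nabla_yf_\theta\|$ and $\|t-m\|\le\|\nabla_tf_\theta\|+O(\|r\|)$. Also $\nabla_uf_\theta=2(u-m)$. This proves (4), and (3) then gives $f_\theta-f_\theta^*\le O(n^4)\|\nabla f_\theta\|^2$.

The Hessians are $O(n)$, and the differences $L_j-L_k$ are affine with bounded slope. At $w=0$ we have $r=0$, so the initial suboptimality is $O(1)$. The claims follow by rescaling. ∎

**Remark 1.** Use a single chain with input $t\in\mathbb C$, and let $L_k=\frac12|t-v_k|^2+F_0(t,y)$ for three points $v_k$ whose triangle contains the disc $|t|\le2$. The same proof gives $\kappa=O(n^5)$ after rescaling. Under any continuous choice of minimizers, $p_n$ winds $2^n$ times around the unit circle as $m$ travels once around $|m|=2$. This proves the claim in Sec. 1.2.

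### B.4 The Meta Loss

Put $S_\nu=\sum_j2^{-j}a_j^\nu$ and $o=(-S_1,-S_2,0)$. Let $\sigma=\mathcal T(o)$, and let $G$ be the Jacobian of $\mathcal T$ at $o$. Then $\|\sigma\|\le3$. The columns of $G$ are orthogonal with lengths in $[1,3]$, so $\|G\|\le3$ and $\|G^{-1}\|\le1$.

By the inverse function theorem and periodicity, we can fix a universal rational $\rho\in(0,\frac1{100}]$ such that

$$\|t-\sigma\|\le13\rho\ \Longrightarrow\ t=\mathcal T(o+X)\ \text{ with }\ \|X\|<\tfrac14\ \text{ and }\ \|t-\sigma-GX\|\le\tfrac{\rho}{100}. \tag{5}$$

Put $\tau=\rho/(100n)$. Let $\Omega$ be the open set of pairs $(t,y)$ such that $\|r\|<\tau$ and $t=\mathcal T(o+X)$ for some $\|X\|<\frac14$. On $\Omega$, this $X$ is unique, and it is a smooth function of $(t,y)$ with bounded first and second derivatives.

The next lemma supplies a coordinate that is close to $(X_1,X_2)$ but has exponentially small derivatives.

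**Lemma 5.** *There is an explicit $C^2$ map $x:\Omega\to\mathbb R^2$ with $\|x-(X_1,X_2)\|\le\rho/50$ whose first and second derivatives are $O(1/N)$.*

*Proof.* Consider chain $\nu$ and omit the superscript. On $\Omega$, its input is $p_0=2e^{i(X_\nu-S_\nu)}$. Also $|p_j|\le4+\tau$, so $\chi(p_j)=1$. Induction gives

$$\big|\,|p_j|-(2-j/n)\big|\le\sum_{l\le j}|r_l|\le\tfrac1{100}.$$

Hence $|p_j|$ and $|g(p_{j-1})|$ are at least $0.99$. The principal argument

$$\delta_j=\operatorname{Arg}\frac{p_j}{e^{ia_j}g(p_{j-1})}$$

is therefore smooth on $\Omega$, and $|\delta_j|\le2|r_j|$. Define $x_\nu=X_\nu+\sum_j2^{-j}\delta_j$. Then $\|x-(X_1,X_2)\|\le2\|r\|\le\rho/50$.

Modulo $2\pi$, we have $\arg p_j=2\arg p_{j-1}+a_j+\delta_j$. Iterating gives

$$\arg p_n\equiv N\Big(X_\nu-S_\nu+\sum_j2^{-j}(a_j+\delta_j)\Big)=Nx_\nu.$$

Since $x_\nu$ is continuous, $Nx_\nu$ is locally a branch of $\arg p_n$. Here $p_n$ is a pair of model coordinates with $|p_n|\ge0.99$, so this branch has bounded first and second derivatives. ∎

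Let $\pi(t)=\xi(\|t\|^2/400)\,t$. This map is bounded and is the identity for $\|t\|\le20$. Given a Sperner colouring with its map $D$, define

$$C(t,y)=\rho\ \xi(X_3/\rho)\ \xi(4\|r\|^2/\tau^2)\ G\begin{pmatrix}D(x/\rho)\\0\end{pmatrix}$$

on $\Omega$, and put $C=0$ elsewhere. Then $\|C\|\le12\rho$. Finally, define

$$A(t,y)=\sigma-\pi(t)+C(t,y),\qquad L_0(w)=\langle\pi(t-u),A(t,y)\rangle.$$

The function $L_0$ is bounded, so a constant can be added to make it nonnegative.

**Lemma 6.** *(i) $A$ and $L_0$ are $C^2$, with first and second derivatives bounded by $n^{O(1)}$. They and their derivatives can be evaluated with three colour queries.*

*(ii) If $\|t\|\le20$, $\|r\|\le\tau/2$ and $\|A\|\le\rho/10$, then $(t,y)\in\Omega$ and $x/\rho$ lies in a three-coloured cell.*

*Proof.* (i) Where $C\ne0$, we have $|X_3|\le2\rho$ and $\|x\|\le3\rho$. So $C$ is supported in $\{\|X\|\le4\rho,\ \|r\|\le\tau/\sqrt2\}$. This is a closed subset of the parameter space contained in $\Omega$, so the extension by zero is $C^2$.

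By the chain rule, the factors $N$ and $N^2$ in Lemma 2(i) are cancelled by the factors $1/N$ in Lemma 5. Thus $D(x/\rho)$ has bounded first and second derivatives in $(t,y)$. The cutoff in $\|r\|^2$ contributes $n^{O(1)}$, by Lemma 3 and the choice of $\tau$. All other factors have bounded derivatives. The colouring enters only through $D$.

(ii) We have $\|t-\sigma\|\le\|A\|+\|C\|\le13\rho$. Hence (5) applies, $(t,y)\in\Omega$, and the cutoff in $\|r\|^2$ equals 1. Multiplying $A$ by $G^{-1}$ gives

$$\Big\|-X+\rho\,\xi(X_3/\rho)\begin{pmatrix}D(x/\rho)\\0\end{pmatrix}\Big\|\le0.11\rho.$$

The third coordinate shows that $|X_3|\le0.11\rho$, so $\xi(X_3/\rho)=1$. The first two coordinates and Lemma 5 then give $\|D(x/\rho)-x/\rho\|\le0.13$. Lemma 2(iii) finishes the proof. ∎

### B.5 Proof of Theorem 2

Take $K=4$. For larger $K$, duplicate a family, and note that merging the duplicate weights preserves Definition 1.

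We first work with the unscaled losses. Let $(w,\theta)$ be an $\varepsilon'$-equilibrium, and put

$$A'=A-(\partial_tA)^\top(t-u).$$

By (4) and Lemma 6(i), we can choose an inverse polynomial $\varepsilon'\le\rho/100$ so that

$$\|r\|\le\tau/2,\qquad\max\{\|t-m\|,\ \|u-m\|,\ \|A'-A\|\}\le\rho/100.$$

In particular, $\pi$ is the identity near both $t$ and $t-u$. Hence $\nabla_tL_0=A+(\partial_tA)^\top(t-u)$ and $\nabla_uL_0=-A$. Equation (3) now gives

$$\operatorname{gap}(w,\theta)=\max_k\langle A',v_k-m\rangle=\max_{v\in\operatorname{conv}\{v_k\}}\langle A',v-m\rangle\le\varepsilon'. \tag{6}$$

Suppose that $\|t-\sigma\|\ge1$. Since $A=\sigma-t+C$ and $\|C\|\le0.12$, we have $\langle A,\sigma-t\rangle\ge0.88$. Both vectors have norm at most 24. Replacing $A$ by $A'$ and $t$ by $m$ therefore leaves the inner product above $1/2$. This contradicts (6) with $v=\sigma$.

Thus $\|t-\sigma\|<1$ and $\|m\|\le5$, so the tetrahedron contains the unit ball about $m$. By (6), $\|A'\|\le\varepsilon'$, and hence $\|A\|\le\rho/10$. Lemma 6(ii) shows that $w$ determines a three-coloured cell.

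Now rescale the training losses as in Lemma 4, and divide $L_0$ by the polynomial bound of Lemma 6(i). The instance becomes $\kappa$-regular with $\kappa=O(n^5)$. Gradients and gaps change only by polynomial factors. For a large enough constant $c$, every $d^{-c}$-equilibrium of the scaled instance is thus an $\varepsilon'$-equilibrium of the unscaled one.

Each query can be answered with three colour queries. Fact 1 therefore gives the lower bound $N^{\Omega(1)}=2^{\Omega(d)}$, which proves (a).

For (b), the losses are built from explicit splines, elementary functions and the colouring circuit. Their values and gradients can be computed to any requested number of bits in polynomial time. No exact test of membership in $\Omega$ is needed, since $C$ vanishes near its boundary. From an equilibrium, compute $x/\rho$ to accuracy $1/N$ and inspect the constantly many nearby cells. This is a polynomial-time reduction from the PPAD-complete problem in Fact 1. ∎

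## Appendix C: Technical Details in Section 5

**Proof of Corollary 2.** Let $\gamma_k$ be the bias of output $k$. Then $\partial\theta/\partial\gamma_k=\theta_k(1-V_k)(e_k-\theta)$, and so

$$\frac{\partial L_0(\hat w)}{\partial\gamma_k}=-\alpha\,\theta_k(1-V_k)\,\big\langle\nabla L_0(\hat w),\nabla L_k(w)-\nabla f_\theta(w)\big\rangle.$$

Since $\theta_k\ge V_k/10$, the hypothesis bounds each of these inner products by $\varepsilon/2$. By (A1), replacing $\hat w$ with $w$ changes each by at most $\|\hat w-w\|\le\varepsilon/2$. Hence $(w,\theta)$ is an $\varepsilon$-equilibrium, and Theorem 2 applies. ∎

**Proof of Corollary 3.** These scores are admissible, so Theorem 1 applies. For the lower bound, take $s_k=\frac12+\langle A,v_k\rangle/\Lambda$, where $\Lambda=n^{O(1)}$ is large enough that the $s_k$ are 3-Lipschitz with values in $[0,1]$. The gap is then $\Lambda^{-1}\max_k\langle A,v_k-m\rangle$, and the argument of Sec. B.5 applies with $A'=A$. ∎

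## References

[1] J. Shu, X. Yuan, D. Meng, and Z. Xu, "CMW-Net: Learning a class-aware sample weighting mapping for robust deep learning," *IEEE TPAMI*, 2023. arXiv:2202.05613.

[2] J. Shu, Q. Xie, L. Yi, Q. Zhao, S. Zhou, Z. Xu, and D. Meng, "Meta-Weight-Net: Learning an explicit mapping for sample weighting," in *NeurIPS*, 2019.

[3] M. Ren, W. Zeng, B. Yang, and R. Urtasun, "Learning to reweight examples for robust deep learning," in *ICML*, 2018.

[4] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *ECML PKDD*, 2016.

[5] C. Liu, L. Zhu, and M. Belkin, "Loss landscapes and optimization in over-parameterized non-linear systems and neural networks," *Applied and Computational Harmonic Analysis*, 2022.

[6] M. Arbel and J. Mairal, "Non-convex bilevel games with critical point selection maps," in *NeurIPS*, 2022.

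[7] R. Das, N. Patel, M. Razaviyayn, and V. Mirrokni, "Less is more: Convergence benefits of fewer data weight updates over longer horizon," arXiv:2602.19510, 2026.

[8] L. Chen, J. Xu, and J. Zhang, "On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis," in *COLT*, 2024.

[9] M. Bernasconi and M. Castiglioni, "The complexity of min-max optimization with product constraints," arXiv:2602.04665, 2026.

[10] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, "Min-max optimization requires exponentially many queries," arXiv:2605.13806, 2026.

[11] A. Kalavasis, P. Patsilinakos, S. Skoulakis, and M. Zampetakis, "CLS hardness of 2D min-max optimization with product constraints," arXiv:2610.18678, 2026.

[12] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity*, 1989.

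[13] X. Chen and X. Deng, "On the complexity of 2D discrete fixed point problem," *Theoretical Computer Science*, 2009.

[14] K. Friedl, G. Ivanyos, M. Santha, and Y. F. Verhoeven, "On the black-box complexity of Sperner's lemma," *Theory of Computing Systems*, 2009.

[15] J. D. Skufca, J. A. Yorke, and B. Eckhardt, "Edge of chaos in a parallel shear flow," *Physical Review Letters*, 2006.

[16] M. Gürbüzbalaban and M. L. Overton, "On Nesterov's nonsmooth Chebyshev–Rosenbrock functions," *Nonlinear Analysis*, 2012.

[17] S. Minsker, "Geometric median and robust estimation in Banach spaces," *Bernoulli*, 2015.
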